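# Pauses in Optimal Portfolio Execution Strategies and Sensitivity to Asymmetric Price Impact

Claude

*Autonomous unpublished manuscript*

**Abstract**

An investor who liquidates a portfolio without ever buying may find it optimal to stop selling an asset and to resume later. We ask how often this can happen in the discrete-time mean-variance execution model with linear price impact. A *switch* occurs when an asset is sold in exactly one of two consecutive periods. We prove that, if the combined impact matrix $\Theta$ and the covariance matrix $C$ are symmetric positive definite, then the number of switches is bounded by a constant depending only on $\Theta$ and $C$. This constant, which is not explicit, serves for every number of periods, risk aversion parameter and initial holding. Hence, for such a pair, the number of possible sets of binding constraints is polynomial in the number of periods. The constant can be exponential in the number of assets, even without cross impact. We also show that approximate symmetry is not enough. No switch occurs when $\Theta$ is a positive multiple of $C$. Yet, with at least three assets, arbitrarily small asymmetric perturbations of such a matrix produce linearly many switches and exponentially many sets of binding constraints as the initial holding varies. This holds for all sufficiently large risk aversion parameters, and the problem remains strictly convex.

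**Keywords:** price impact, execution cost problem, binding constraints, switching, estimation error

## 1 Introduction

In the model of Almgren and Chriss (2000), the optimal liquidation of a single asset proceeds without interruption. For a portfolio, the unconstrained optimum may buy one asset in order to hedge another. When purchases are forbidden, the strategy can pause instead, so that the list of assets being sold changes over time. Once these changes are known, the strategy is the solution of a linear system.

Moazeni, Coleman and Li (2008) show that the optimal strategy depends on the temporary and permanent impact matrices $H$ and $\Gamma$ only through $\Theta=\frac1\tau(H+H^T)-\Gamma$, where $\tau$ is the length of a period. They prove that it is locally Lipschitz in $\Theta$, and their simulations single out asymmetric errors in $\Gamma$ as especially harmful. Their Lemma 3.1 treats the constraints by an estimate that holds for every feasible set of binding constraints. With $m$ assets and $N$ periods, there are $(2^N-1)^m$ such sets for a positive initial holding. In this paper, we ask how many of them can be optimal, how often an optimal strategy can stop and restart, and whether the answers depend on symmetry.

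Two lines of work in control theory are close to this question. For the constrained linear quadratic regulator, the constraints become inactive after finitely many steps when the origin is interior to the constraint set, e.g., see Chmielewski and Manousiouthakis (1996), Scokaert and Rawlings (1998). Mönnigmann (2019) describes how the optimal active sets change with the horizon. In the execution cost problem, however, every constraint binds at the origin, and rescaling the portfolio does not change the binding set. A small remaining position is therefore no simpler than a large one.

The optimality conditions also form a conewise linear system. In continuous time, such systems switch finitely often on bounded time intervals, e.g., see Sussmann (1982), Çamlıbel et al. (2006), Shen (2010). On unbounded intervals they may switch forever. Shen et al. (2010) give criteria for this behavior, and Daafouz et al. (2024) give tests for finite switching in discrete time. To our knowledge, these results do not give a bound for the execution cost problem that is independent of the horizon.

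We prove such a bound whenever $\Theta$ and the covariance matrix $C$ are symmetric positive definite (Theorem 3.1). It is uniform in the initial holding and along the whole efficient frontier. It needs neither strict complementarity nor generic data. We then show that the best bound can be at least $2^{m-2}-1$, even when $\Theta$ is the identity matrix (Theorem 3.2).

Finally, we show that an arbitrarily small estimation error can destroy the bound (Theorem 4.1). Let $m\ge3$ and let $\Theta$ be a positive multiple of a positive definite $C$, as in the numerical example of Moazeni et al. (2008). The optimal strategy then never switches. Nevertheless, every neighborhood of $\Theta$ contains an open set of matrices for which, at all sufficiently large risk aversion parameters, the number of optimal binding sets is exponential in $N$.

Several ideas in the proofs are borrowed. Lemma 3.1 adapts the Rolle inequality for curves of Khovanskii and Yakovenko (1996). Lemma 3.3 is a nonlinear discrete version of logarithmic convexity, as in Agmon and Nirenberg (1967). Theorem 3.2 uses the iterated tent map as in Telgarsky (2016). Theorem 4.1 constructs a snap-back repeller in the sense of Marotto (1978) and perturbs it by a covering argument, as in Misiurewicz and Zgliczyński (2001). The stabilizing role of symmetry is familiar in optimal growth theory, see Magill and Scheinkman (1979).

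The problem and its optimality conditions are stated in §2. Symmetric price impact is treated in §3 and asymmetric perturbations in §4. Open questions are collected in §5.

We write $|v|$ for the Euclidean norm, $v_+$ and $v_-$ for the componentwise positive and negative parts, and $\hat v=v/|v|$, with $\hat 0=0$. The $i$th coordinate vector is $e_i$, and $\mathbf 1$ is the vector of ones. The notation $A\succ0$ means that $A$ is *symmetric* and positive definite.

## 2 The Execution Cost Problem and Its Binding Constraints

An investor holds $x_k\in\mathbb R^m$ after period $k$, where $x_0=\bar S\ge0$, $x_N=0$ and $N\ge2$. The sale in period $k$ is $n_k=x_{k-1}-x_k$. Let $\mu\ge0$ be the risk aversion parameter, and put $r=2\mu\tau$. We assume $C\succ0$ throughout. Up to a constant, minimizing the expected execution cost plus $\mu$ times its variance is the problem

$$
\begin{aligned}
\min_{x_1,\dots,x_{N-1}}\quad&\sum_{k=1}^{N-1}\Big(\tfrac12x_k^T(\Theta+\Theta^T+rC)x_k-x_k^T\Theta x_{k-1}\Big)\\
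\text{s.t.}\quad& n_k\ge0,\qquad k=1,\dots,N.
\end{aligned}\tag{1}
$$

This is Problem (11) of Moazeni et al. (2008), where the inequalities are called short selling constraints. We keep $\Theta$ and $C$ fixed as $N$ varies, as happens when the horizon grows and $\tau$ is fixed.

The Hessian of the objective is $W_0+rI_{N-1}\otimes C$, where $\|W_0\|_2\le4\|\Theta\|_2$. It is positive definite when $\Theta\succ0$, by Lemma 2.1 of Moazeni et al. (2008), and also when $r\lambda_{\min}(C)>4\|\Theta\|_2$. In either case the optimal strategy is unique. A strategy is optimal if and only if there are multipliers $\lambda_1,\dots,\lambda_N$ such that

$$
\begin{aligned}
&\Theta n_k-\lambda_k=\Theta^Tn_{k+1}-\lambda_{k+1}+rCx_k,&&1\le k<N,\\
&n_k\ge0,\quad\lambda_k\ge0,\quad n_k^T\lambda_k=0,&&1\le k\le N.
\end{aligned}\tag{2}
$$

The *binding set* of the optimal strategy is $\{(i,k):n_{ik}=0\}$. A *switch* is a pair $(i,k)$ such that exactly one of $n_{ik}$ and $n_{i,k+1}$ is positive.

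When $\Theta$ is symmetric, the vectors $p_k=\Theta n_k-\lambda_k$ satisfy

$$
p_k-p_{k+1}=rCx_k,\qquad p_{k-1}-2p_k+p_{k+1}=rCn_k.\tag{3}
$$

Two known cases have no switches. If $\Theta\succ0$ and $r=0$, then $n_k=\bar S/N$. If $\Theta=\alpha C$ with $\alpha>0$, and $r>0$, then (2) holds with zero multipliers for

$$x_k=\bar S\,\frac{\sinh((N-k)\vartheta)}{\sinh(N\vartheta)},\qquad 2\cosh\vartheta=2+\frac r\alpha .$$

Without cross impact, resuming a sale requires correlations of both signs.

**Proposition 2.1.** *Let $\Theta\succ0$ be diagonal. If the entries $C_{ij}$, $j\ne i$, are all nonnegative or all nonpositive, then the periods in which asset $i$ is sold are consecutive.*

*Proof.* Asset $i$ is sold exactly when $p_{ik}>0$. In the first case, $p_{ik}$ is nonincreasing in $k$ by (3). In the second case, (3) shows that $p_{ik}$ is concave across any pause between two sales. It is positive at both sales, hence also during the pause, which is a contradiction. □

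## 3 The Number of Switches under Symmetric Price Impact

In this section, $\Theta\succ0$. In §§3.1–3.3, the letter $c$ denotes positive constants which may change from line to line. These constants, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\Theta$ and $C$. In particular, they do not depend on $r$.

### 3.1 Reduction to the Switching Assets

Let $r>0$. Fix an interval of periods, and suppose that the set $\mathcal I$ of assets which switch within it is nonempty. Delete the assets that are never sold in this interval, and continue to write $\Theta$ and $C$ for the remaining principal submatrices. The second equation in (3) still holds in the interior of the interval. Only finitely many submatrices and sets $\mathcal I$ can arise.

For any vector $q$, let $n(q)$ minimize $\frac12n^T\Theta n-n^TC^{1/2}q$ subject to $n_{\mathcal I}\ge0$. The multiplier $\lambda(q)=\Theta n(q)-C^{1/2}q$ is nonnegative, vanishes outside $\mathcal I$, and is complementary to $n(q)$. Define

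$$
g(q)=C^{1/2}n(q),\qquad h(q)=\big(n(q)^T\Theta n(q)\big)^{1/2},\qquad y(q)=\big(n(q)-\lambda(q)\big)_{\mathcal I}.
$$

These maps are Lipschitz and positively homogeneous. The vectors $q_k=C^{-1/2}p_k$ satisfy $n(q_k)=n_k$, and therefore

$$
q_{k-1}-2q_k+q_{k+1}=r\,g(q_k).\tag{4}
$$

An asset $i\in\mathcal I$ is sold in period $k$ exactly when $y_i(q_k)>0$.

The identity $v^Tg(q)=n(v)^T\Theta n(q)-\lambda(v)^Tn(q)$ and the symmetry of $\Theta$ give

$$
q^Tg(q)=h(q)^2,\qquad v^Tg(q)\le h(v)h(q),\tag{5}
$$

and

$$
v^Tg(q)=q^Tg(v)\quad\text{if } y_i(v)\,y_i(q)\ge0\text{ for all }i\in\mathcal I.\tag{6}
$$

Let $A=C^{1/2}\Theta^{-1}C^{1/2}$, and let $B$ consist of the rows of $\Theta^{-1}C^{1/2}$ indexed by $\mathcal I$. Then

$$
g(q)=Aq+B^Ty(q)_-,\qquad Bq=y(q)_+-(\Theta^{-1})_{\mathcal I\mathcal I}\,y(q)_-.\tag{7}
$$

The second equation is a linear complementarity problem with a positive definite matrix. Thus $y(q)$ is a Lipschitz, positively homogeneous function of $Bq$, and $|y(q)|\asymp|Bq|$.

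Let $V$ be the span of the columns of $B^T,AB^T,A^2B^T,\dots$. The orthogonal projection onto $V$ commutes with $A$ and does not change $Bq$. By (7), it commutes with $g$ and does not change $y$. We may therefore replace each $q_k$ by its projection, and then extend the sequence to all integers by (4).

We call a solution $(q_k)_{k\in\mathbb Z}$ of (4) in $V$, for some $r>0$, a *trajectory*. Its time reversal is also a trajectory. A *round* is a finite interval of integers on which every $y_i(q_k)$, $i\in\mathcal I$, takes both a positive and a nonpositive value. Our aim is to bound the number of disjoint rounds. Put

$$
\ell=\lceil r^{-1/2}\rceil,\qquad \rho=r\ell .
$$

If $r\ge1$, then $\ell=1$ and $\rho=r$. If $r<1$, then $1/\ell\le\rho\le4/\ell$.

### 3.2 Estimates for a Trajectory

We first show that rounds cannot accumulate in a window of length $\ell$.

**Lemma 3.1.** *Any $\ell$ consecutive periods of a trajectory contain $O(1)$ disjoint rounds.*

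*Proof.* We may assume $s=\sqrt r<1$, so that $s\ell\le2$. Extend the angle between vectors by $\angle(0,0)=0$ and $\angle(0,v)=\pi/2$ for $v\ne0$. The triangle inequality remains valid. Moreover, $|\hat v-\hat w|\le\angle(v,w)$ and $|v|\angle(v,w)\le\pi|v-w|$.

Put $z_k=(q_k,(q_k-q_{k-1})/s)$, $\mathcal A(q,d)=(d+sAq,Aq)$ and $\mathcal B(q,d)=Bq$. By (4) and (7),

$$z_{k+1}=z_k+s\mathcal Az_k+O(s|\mathcal Bz_k|).$$

The vectors $Z^j_k=(\mathcal Bz_k,\mathcal B\mathcal Az_k,\dots,\mathcal B\mathcal A^jz_k)$ therefore satisfy

$$
Z^j_{k+1}=Z^j_k+sf^j_k+O(s|Z^j_k|),\qquad f_k^j=(0,\dots,0,\mathcal B\mathcal A^{j+1}z_k).\tag{8}
$$

Let $\Lambda_j$ be the sum of $\angle(Z^j_k,Z^j_{k+1})$ over the window. The Cayley–Hamilton Theorem gives $|f_k^{2m}|=O(|Z_k^{2m}|)$, so $\Lambda_{2m}=O(s\ell)=O(1)$.

We claim that $\Lambda_j=O(1+\Lambda_{j+1})$. Drop the superscript $j$, and let $\tilde f_k=f_k/|Z_k^{j+1}|$, with $\tilde f_k=0$ if the denominator vanishes. Then $|\tilde f_k|\le1$ and $\sum_k|\tilde f_{k+1}-\tilde f_k|\le\Lambda_{j+1}$. For $f\neq0$ and any $Z$, plane geometry gives

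$$\angle(Z,f)=\angle(Z,Z+sf)+\angle(Z+sf,f).$$

Apply this to $Z=Z_{k+1}-sf_k$, which makes an angle $O(s)$ with $Z_k$. With $\Psi(Z,f)=|f|\angle(Z,f)$, we obtain

$$
|\tilde f_k|\,\angle(Z_k,Z_{k+1})\le\Psi(Z_k,\tilde f_k)-\Psi(Z_{k+1},\tilde f_k)+O(s).
$$

The function $\Psi$ is $2\pi$-Lipschitz in $f$. The right sides therefore sum to at most $\pi+2\pi\Lambda_{j+1}+O(1)$. This bounds the contribution of the steps with $|\tilde f_k|\ge\frac12$. In any other step $|f_k|\le|Z_k|$, and the angle is $O(s)$ by (8). The claim follows, and hence $\Lambda_0=O(1)$.

A round contains a period $k$ with $Bq_k\ne0$. For some $i$, we have $|y_i(q_k)|\ge c|Bq_k|$. In another period $l$ of the round, $y_i(q_l)$ is zero or has the opposite sign. Since $y$ is a Lipschitz homogeneous function of $Bq$, it follows that $\angle(Bq_k,Bq_l)\ge c$. Thus each round contributes at least $c$ to $\Lambda_0$. □

Call a round *long* if it has more than $\ell$ periods. By Lemma 3.1, a bounded number of successive disjoint rounds can be merged into a long one. It therefore suffices to bound the number of disjoint long rounds. Removing $O(\ell)$ periods from the ends of an interval destroys only $O(1)$ of them.

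**Lemma 3.2.** *Suppose that a trajectory has $M$ disjoint long rounds, where $M$ is sufficiently large. After a possible time reversal, there is an interval containing at least $M/4-O(1)$ of them on which*

$$
h(q_k)\asymp|q_k|,\qquad |q_k|\ge(1+c\rho)|q_{k+1}|>0,\qquad |q_k-q_{k+1}|=O(\rho)\,|q_{k+1}|.\tag{9}
$$

*Proof.* We begin with a scalar fact. Suppose that $u_k\ge0$ is nonincreasing on $[a,b]$, and that $u_{k-1}+u_{k+1}\ge(2+c_0r)u_k$ for $a<k<b$, where $c_0>0$. Summing over $\ell$ periods and using convexity gives

$$u_{k-1}-u_k\ge c_0r\sum_{j=0}^{\ell-1}u_{k+j}\ge c_0r\sum_{j=0}^{\ell-1}\big(u_k-j(u_{k-1}-u_k)\big).$$

Since $r\ell(\ell-1)\le2$, we conclude that

$$
u_{k-1}\ge\Big(1+\frac{c_0}{1+c_0}\rho\Big)u_k,\qquad a<k\le b-\ell.\tag{10}
$$

Write $h_k=h(q_k)$. Multiply (4) by $g(q_k)^T$, and use (5) and $|g|\asymp h$. This gives $h_{k-1}+h_{k+1}\ge(2+cr)h_k$, so $h_k$ is convex. Cut an interval containing the $M$ rounds at a minimizer of $h_k$, and keep the side with more rounds. Reverse time if necessary, so that $h_k$ is nonincreasing. After removing the last $\ell$ periods, we have $h_{k-1}\ge(1+c\rho)h_k$ by (10).

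Next we bound $p_k=C^{1/2}q_k$. If $i\notin\mathcal I$ or $y_i(q_k)>0$, then $p_{ik}=(\Theta n(q_k))_i=O(h_k)$. Fix $i\in\mathcal I$. Choose $k'$ in the third last round and $k''$ in the last round, with $y_i>0$ at both. Then $k''-k'>\ell$. For $k\le k''$, put

$$\sigma_k=r\sum_{k<l<k''}(l-k)\,(Cn(q_l))_i .$$

We have $\sigma_k=O(h_k)$, because

$$r\sum_{d\ge1}d(1+c\rho)^{-d}=\frac{r(1+c\rho)}{(c\rho)^2}=O(1).$$

By (4), $p_{ik}-\sigma_k$ is affine in $k$. Its values at $k'$ and $k''$ are $O(h_{k'})$. For $k\le k'$, it is therefore $O\big((1+(k'-k)/\ell)h_{k'}\big)$, which is $O(h_k)$ since $\rho\ge1/\ell$. Thus $|q_k|\asymp h_k$ before the last three rounds.

On this shorter interval, multiplying (4) by $q_k^T$ gives $|q_{k-1}|+|q_{k+1}|\ge(2+cr)|q_k|$. Cut and reverse as before, so that $|q_k|$ is nonincreasing, and remove the last $\ell+1$ periods. Then (10) gives the decay in (9). The vectors there are nonzero, since otherwise two consecutive terms would vanish, and with them the whole trajectory.

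Finally, average the identity $q_{k-1}-q_k=q_j-q_{j+1}+r\sum_{l=k}^jg(q_l)$ over $k\le j<k+\ell$. This gives $|q_{k-1}-q_k|\le(2/\ell+O(\rho))|q_k|=O(\rho)|q_k|$. □

On the interval of Lemma 3.2, define the decay factor $\gamma_k=|q_k|/|q_{k+1}|$ and the turning angle $\theta_k=\angle(q_k,q_{k+1})$. By (9), $\gamma_k-1\asymp\rho$. The next lemma shows that turning forces the decay to slow down, which can happen only to a limited extent.

**Lemma 3.3.** *After $O(\ell)$ periods are removed from the ends of the interval in Lemma 3.2,*

$$
\sum_k\Big(\theta_k^2+|\log\gamma_{k+1}-\log\gamma_k|\Big)=O(1/\ell).\tag{11}
$$

*Proof.* Denote the interval by $[a,b]$. For $a<k\le b$, let

$$\beta_k=\frac{q_{k-1}^Tq_k}{|q_k|^2}=\gamma_{k-1}\cos\theta_{k-1},\qquad \nu_k=\frac{h_k^2}{|q_k|^2}\asymp1 .$$

Multiplying (4) by $q_k^T$ gives

$$\beta_k+\frac{\cos\theta_k}{\gamma_k}=2+r\nu_k.\tag{12}$$

Hence $\beta_k-1\ge r\nu_k+1-1/\gamma_k\ge c\rho$. Also $\beta_k\le\gamma_{k-1}$, so $\beta_k-1\asymp\rho$. In particular, $\theta_{k-1}<\pi/2$, and all the numbers $\log\beta_k$ lie in an interval of length $O(1/\ell)$.

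For $t\ge0$, put

$$
u_k=q_{k+1}-tq_k,\qquad D_k(t)=t^2q_{k-1}^Tq_k-2t|q_k|^2+q_k^Tq_{k+1},\qquad F_k(t)=D_k(t)-|u_k|^2 .
$$

Expanding with (4) gives the identity

$$
F_k(t)-F_{k+1}(t)=|u_{k+1}-u_k|^2+r\big(t^2h_k^2-2t\,q_k^Tg(q_{k+1})+h_{k+1}^2\big).
$$

The right side is nonnegative by (5). Thus $D_k(t)\ge F_b(t)$ for $k\le b$.

Fix $a<k<b$ and take $t=1/\beta_k$. We claim that $F_b(t)\ge-O(t\ell^{-2})|q_b|^2$. If $r\ge1$, then $1/\gamma_b=O(t)$, so $D_b(t)\ge-O(t)|q_b|^2$ and $|u_b|=O(t)|q_b|$. If $r<1$, then $t\asymp1$, $1-t=O(1/\ell)$ and $|u_b|=O(1/\ell)|q_b|$. In this case (12) gives

$$D_b(t)/|q_b|^2=(1-t)^2+r\nu_b-(1-t^2)(\beta_b-1)\ge-O(\ell^{-2}).$$

This proves the claim in both cases.

For this $t$, we have $D_k(t)=|q_k|^2(\cos^2\theta_k/\beta_{k+1}-1/\beta_k)$. The claim and (9) yield

$$
\frac{\beta_k}{\beta_{k+1}}\cos^2\theta_k\ge1-\varepsilon_k,\qquad 0\le\varepsilon_k=O(\ell^{-2})(1+c/\ell)^{-2(b-k)} .
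$$

The sum of the $\varepsilon_k$ is $O(1/\ell)$. After removing $O(\ell)$ final periods, we have $\varepsilon_k\le\frac12$, and hence

$$
\log\beta_k-\log\beta_{k+1}+2\varepsilon_k\ge-2\log\cos\theta_k\ge\theta_k^2 .
$$

The left sides are nonnegative and sum to $O(1/\ell)$. The same bound follows for the sums of $\theta_k^2$, of $|\log\cos\theta_k|$, and of $|\log\beta_k-\log\beta_{k+1}|$. Since $\log\gamma_k=\log\beta_{k+1}-\log\cos\theta_k$, this proves (11). □

### 3.3 A Bound Independent of the Number of Periods

Estimate (11) controls only the squares of the angles, so it still permits a slow rotation that continues indefinitely. We exclude such a rotation by using (6).

**Proposition 3.1.** *There is a constant $R$, depending only on $\Theta$ and $C$, such that no trajectory has more than $R$ disjoint rounds.*

*Proof.* Suppose not. Then, for one choice of the submatrices and of $\mathcal I$, there is a sequence of trajectories whose numbers of disjoint long rounds tend to infinity. The parameter $r$ may vary along the sequence. All limits below refer to this sequence, and we pass to subsequences as needed.

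By Lemmas 3.2 and 3.3, we can choose three successive long rounds such that the sum in (11), taken over the interval they span, is $o(1/\ell)$. Let $\mathcal T$ be the middle round, and let $t=1/\gamma_{k_0}$ for some $k_0\in\mathcal T$. On the spanned interval, $\log(t\gamma_k)=o(1/\ell)$. By the Cauchy–Schwarz inequality, any $\ell$ of the angles sum to $o(1)$. Therefore, uniformly for $k\in\mathcal T$ and $|j|\le\ell$,

$$
q_{k+j}=t^j\big(q_k+o(|q_k|)\big).\tag{13}
$$

Since $1/t-1\asymp\rho$, we have $t^\ell\le1/(1+c)$ and $\nu:=(t+1/t-2)/r\asymp1$. We may assume that $\nu\to\nu_*$. Summing second differences gives

$$
\begin{aligned}
q_{k+\ell}-2q_k+q_{k-\ell}&=r\sum_{|j|<\ell}(\ell-|j|)\,g(q_{k+j}),\\
t^\ell-2+t^{-\ell}&=r\nu\sum_{|j|<\ell}(\ell-|j|)\,t^j .
\end{aligned}
$$

The left side of the second identity is $t^{-\ell}(1-t^\ell)^2\asymp t^{-\ell}$. Substitute (13) into the first identity and divide by the second. Since $g$ is Lipschitz and homogeneous, we obtain $g(\hat q_k)=\nu_*\hat q_k+o(1)$, uniformly on $\mathcal T$.

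We may assume that the sets $\{\hat q_k:k\in\mathcal T\}$ converge in the Hausdorff metric to a nonempty compact subset $\Omega$ of the unit sphere of $V$. Every $v\in\Omega$ satisfies $g(v)=\nu_*v$.

Suppose first that $\Omega$ has more than one point. Choose $v\in\Omega$ for which $y(v)$ has the largest number of nonzero components. Choose $\delta\in(0,\frac14)$ so small that these components keep their strict signs on the closed ball of radius $2\delta$ about $v$, and that this ball does not contain $\Omega$.

Consecutive directions $\hat q_k$ differ by $o(1)$. Start at a period whose direction tends to $v$, move toward a period whose direction is outside the ball, and stop when the distance from $v$ first reaches $\delta$. This gives an interval $[k_1,k_2]\subset\mathcal T$ on which $\hat q_k$ stays in the ball. Its endpoint directions converge, in some order, to $v$ and to a point $v'\in\Omega$ with $|v-v'|=\delta$. By (13), eventually $k_2-k_1>\ell$.

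By the choice of $v$, the vectors $y(v)$ and $y(v')$ have the same signs and the same zeros. Hence (6) applies to both $(v,q_k)$ and $(v',q_k)$ on $[k_1,k_2]$. It follows that $\phi_k=v^Tq_k$ and $\phi_k'=(v')^Tq_k$ both satisfy the exact linear recurrence

$$\phi_{k-1}+\phi_{k+1}=(2+r\nu_*)\phi_k .$$

Their Wronskian $w=\phi'_{k+1}\phi_k-\phi'_k\phi_{k+1}$ is therefore constant, and

$$
\frac{\phi'_{k+1}}{\phi_{k+1}}-\frac{\phi'_k}{\phi_k}=\frac{w}{\phi_k\phi_{k+1}},\qquad k_1\le k<k_2.\tag{14}
$$

Here $\frac12|q_k|\le\phi_k\le|q_k|$, and $|q_{k-\ell}|\ge(1+c)|q_k|$ by (9). The terms in (14) thus have one sign, and their sum is at most a constant times the sum of the last $\ell$ terms in absolute value. By (13), the latter sum is $o(1)$. So $\phi'_k/\phi_k$ changes by $o(1)$ between $k_1$ and $k_2$. But its endpoint values tend to $v^Tv'<1$ and $1/(v^Tv')>1$, which is a contradiction.

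Therefore $\Omega=\{v\}$. Since $\mathcal T$ is a round, continuity gives $y(v)=0$. By (7), $Bv=0$ and $Av=\nu_*v$. Then $BA^jv=0$ for every $j$, so $v$ is orthogonal to $V$. This is impossible for a unit vector in $V$. □

**Theorem 3.1.** *Let $\Theta\succ0$ and $C\succ0$. There is an integer $K=K(\Theta,C)$ such that, for every $N\ge2$, $\mu\ge0$ and $\bar S\ge0$, the optimal strategy of Problem (1) has at most $K$ switches. Consequently, for each $N$, at most $2^m(mN)^K$ binding sets occur as $\mu$ and $\bar S$ vary.*

*Proof.* There are no switches when $\mu=0$, so let $\mu>0$. We construct a bound $K_d$ for the number of switches within any interval of periods in which at most $d$ assets switch. Take $K_0=0$.

Suppose that exactly $d\ge1$ assets switch, and apply the reduction of §3.1. Repeatedly remove the shortest initial segment that is a round. By Proposition 3.1, this produces at most $R$ rounds and a remainder that is not a round. At most $d-1$ assets switch within the remainder, or within any of these rounds once its last period is omitted. At most $2d$ switches involve each omitted period. We may therefore take $K_d=(R+1)(K_{d-1}+2d)$, and $K=K_m$.

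A binding set is determined by its first period and its switches. There are $2^m$ choices for the former and at most $(m(N-1)+1)^K$ for the latter. □

While the set $F$ of assets being sold is constant, (3) is a linear recurrence with matrices $\Theta_{FF}$ and $C_{FF}$. Thus every efficient strategy consists of at most $K+1$ arcs of the unconstrained Almgren–Chriss type, however long the horizon is.

### 3.4 Dependence on the Number of Assets

Proposition 2.1 allows at most two switches for an asset whose correlations have one sign. Mixed signs allow exponentially many.

**Theorem 3.2.** *Let $m\ge3$ and $\Theta=I_m$. There exist $C\succ0$, $\mu$, $N$ and $\bar S$ for which the optimal strategy has at least $2^{m-2}-1$ switches, of which at least $2^{m-3}$ belong to a single asset.*

*Proof.* Given any $p_N$, define $n_k=(p_k)_+$, $\lambda_k=(p_k)_-$ and $p_k=p_{k+1}+rC\sum_{l>k}n_l$ backward in time. By (2), this strategy is optimal for $\bar S=\sum_kn_k$. By induction on $j$,

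$$r^{-j}p_{N-j}\to v^{(j)}\quad\text{as }r\to\infty,\qquad\text{where } v^{(0)}=p_N,\quad v^{(j+1)}=Cv^{(j)}_+ .$$

It therefore suffices to produce the required number of strict sign changes in a finite orbit of $v\mapsto Cv_+$.

Let $G$ be lower triangular with a nonnegative diagonal. For $\eta>0$, put

$$C_{ii}=G_{ii}+\sqrt\eta,\qquad C_{ij}=C_{ji}=\eta^{i-j}G_{ij}\quad(i>j),\qquad E=\operatorname{diag}(\eta,\dots,\eta^m).$$

For small $\eta$, the matrix $C$ is strictly diagonally dominant, hence positive definite. Moreover, $E^{-1}CE\to G$ as $\eta\to0$. Since $(Ev)_+=Ev_+$, it suffices to treat the map $v\mapsto Gv_+$.

On $[0,2]$, define $T_3(t)=t-1$ and $T_{i+1}=2|T_i|-1$. The function $T_i$ takes the values $\pm1$ alternately at $2^{i-3}+1$ equally spaced points. Since $T_{i+1}=4(T_i)_+-2T_i-1$, each $T_i$ is a linear combination of $1,t,(T_3)_+,\dots,(T_{i-1})_+$. Hence

$$v(t)=(1,t,T_3(t),\dots,T_m(t))^T$$

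satisfies $v(t)=G_0v(t)_+$ for a lower triangular matrix $G_0$ with diagonal $(1,1,0,\dots,0)$.

Let $G=G_0+\delta e_2e_1^T$ with $\delta>0$, and start from $v(0)$. The first two components of the $j$th iterate are $1$ and $j\delta$. By induction on $i\ge3$, the $i$th component is $T_i(j\delta)+O(\delta)$ for $j\delta\le2$, with a constant depending only on $m$. For small $\delta$, it therefore changes sign strictly at least $2^{i-3}$ times. Summing over $3\le i\le m$ completes the proof. □

## 4 The Sensitivity of the Binding Set to Asymmetric Perturbations

We now perturb the matrix $\Theta=\alpha C$, for which no switch occurs. The example in §4 of Moazeni et al. (2008) has this form, with $m=3$ and $\alpha=1.5\times10^{-5}$. Every perturbation of $\Theta$ can be produced by an error in $\Gamma$ alone.

As in §3.4, we solve (2) backward in time for large $r$. We first study a planar recursion, and then embed it in the execution cost problem.

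### 4.1 A Planar Recursion

Identify $(u,w)\in\mathbb R^2$ with $\zeta=u-1+\mathrm iw$. Let $\sigma=e^{-(\kappa+\mathrm i)\omega}$, where $\kappa>0$ and $0<\omega<\pi/2$. A *step* takes $\zeta'$ to the point $\zeta$ determined by

$$
\sigma\zeta=\zeta'+\lambda,\qquad u\ge0,\quad\lambda\ge0,\quad u\lambda=0.\tag{15}
$$

The solution exists and is unique because $\operatorname{Re}(1/\sigma)>0$. We call the step *free* if $u>0$ and *blocked* if $\lambda>0$. These will correspond to a sale and a pause.

**Lemma 4.1.** *There are arbitrarily small $\omega>0$ for which one can find $\kappa\in(\frac14,\frac13)$, a number $w^*\in(2,4)$, an integer $L$, and closed intervals $J_0,J_1\subset[w^*-1,w^*+1]$ with the following properties.*

*(a) From $(0,w)$ with $w\in J_0$, the first $L$ steps are blocked.*

*(b) From $(0,w)$ with $w\in J_1$, the first $L$ steps follow one fixed sequence of free and blocked steps. This sequence contains a free step and ends with a blocked step.*

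*(c) For $i=0,1$, the final value of $w$ is an affine function $\psi_i$ of its initial value, and $\psi_i(J_i)=[w^*-2,w^*+2]$.*

*(d) Along all these orbits, $u\le10$ and $|w|\le10$.*

*Proof.* A free step multiplies $\zeta'$ by $e^{(\kappa+\mathrm i)\omega}$. In a blocked step, the imaginary and real parts of (15) give

$$
w'=e^{-\kappa\omega}(\sin\omega+w\cos\omega),\qquad\lambda=\Lambda(w)-u',
$$

where $\Lambda(w)=1+e^{-\kappa\omega}(w\sin\omega-\cos\omega)$. Thus $w=f(w')$ for an affine map $f$ with slope greater than one. Its fixed point is $w^*=\sin\omega/(e^{\kappa\omega}-\cos\omega)$. With $\chi=\kappa+1/\kappa$, we have, uniformly for $\kappa\in[\frac14,\frac13]$,

$$
\kappa w^*=1-\tfrac12\chi\omega+O(\omega^2),\qquad\Lambda(w^*)=\chi\omega+O(\omega^2).\tag{16}
$$

In particular, $2<w^*<4$ for small $\omega$.

Consider the spiral $\zeta(t)=-(1+\mathrm i\kappa)e^{(\kappa+\mathrm i)t}$, which starts at $(u,w)=(0,-\kappa)$. Direct calculation gives

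$$
\begin{gathered}
w(t)=-e^{\kappa t}(\sin t+\kappa\cos t),\qquad \frac{du}{dt}=(1+\kappa^2)e^{\kappa t}\sin t,\\
u(t)=1-\kappa w(t)-(1+\kappa^2)e^{\kappa t}\cos t.
\end{gathered}\tag{17}
$$

For a large integer $P$, let $\omega=6\pi/(4P+1)$, so that $P\omega=3\pi/2-\omega/4$. As $P\to\infty$, the difference $w(P\omega)-w^*$ tends to $e^{3\pi\kappa/2}-1/\kappa$. This limit is negative at $\kappa=\frac14$ and positive at $\kappa=\frac13$. We can therefore choose $\kappa\in(\frac14,\frac13)$ with $w(P\omega)=w^*$.

Then $e^{\kappa P\omega}=1/\kappa+O(\omega)$, and (16) and (17) give $u(P\omega)=\frac34\chi\omega+O(\omega^2)$. For large $P$, it follows that

$$0<u(P\omega)<\Lambda(w^*).$$

The function $u$ increases on $[0,\pi]$ and decreases on $[\pi,2\pi]$, so $u(j\omega)>0$ for $1\le j\le P$. Hence the orbit of $(0,-\kappa)$ makes $P$ free steps, and then a blocked step which lands exactly on $(0,w^*)$.

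By (17), $\Lambda(-\kappa)=u(-\omega)>0$. Since $\Lambda$ is increasing, it is positive on $[-\kappa,\infty)$. The points $f^{-j}(-\kappa)$ increase to $w^*$. Fix $j$ such that $w_1=f^{-j}(-\kappa)>w^*-1$. The orbit of $(0,w_1)$ makes $j$ blocked steps, then $P$ free steps, and then stays at $(0,w^*)$ through blocked steps.

The first $j+P+1$ steps keep their types for initial values near $w_1$. The resulting value of $w$ is affine in the initial value. Its slope is nonzero, because the free steps contribute the factor $e^{\kappa P\omega}\cos(P\omega)\ne0$. Let $\psi_1$ be this affine function followed by $f^{L-j-P-1}$, and let $\psi_0=f^L$. Define $J_i=\psi_i^{-1}([w^*-2,w^*+2])$.

As $L\to\infty$, the intervals $J_0$ and $J_1$ shrink to $w^*$ and $w_1$. All the steps from $J_0$, and the last $L-j-P-1$ steps from $J_1$, stay in $[w^*-2,w^*+2]$. There $\Lambda>0$, so they are blocked. This proves (a)–(c) for large $L$. Part (d) follows for large $L$ because $|\zeta(t)|<6$ on $[0,3\pi/2]$. □

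### 4.2 Exponentially Many Binding Sets

**Theorem 4.1.** *Let $m\ge3$, $C\succ0$ and $\alpha>0$. Every neighborhood of $\alpha C$ contains a nonempty open set $\mathcal U$ of matrices for which there are a number $r_0$ and an integer $L$ with the following properties. For all $\Theta\in\mathcal U$, $r=2\mu\tau\ge r_0$ and $N\ge2$:*

*(a) $\Theta+\Theta^T\succ0$, and Problem (1) is strictly convex.*

*(b) At least $2^{\lfloor(N-1)/L\rfloor}$ binding sets occur as $\bar S$ varies.*

*(c) For some $\bar S$, a single asset has at least $2\lfloor(N-1)/L\rfloor$ switches.*

*Proof.* Dividing the objective by $\alpha$, we may assume $\alpha=1$. Part (a) holds for all $\Theta$ near $C$ and all large $r$, by the Hessian estimate in §2.

When $\Theta+\Theta^T\succ0$, the complementarity problem $\Theta y_+-y_-=v$ has a unique solution $y=Y_\Theta(v)$ for every $v$, e.g., see Cottle et al. (1992). This solution is positively homogeneous in $v$. By strong monotonicity, it is jointly continuous in $(\Theta,v)$. Define

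$$
\Phi_{\Theta,\epsilon}(y,x)=\Big(Y_\Theta\big(C(y_++x)+\epsilon(\Theta^Ty_+-y_-)\big),\ \epsilon(y_++x)\Big).
$$

Take $\epsilon=1/r$, and let $(y^{(j)},x^{(j)})$ be the iterates of a point $(y,0)$. Then

$$
n_{N-j}=r^jy^{(j)}_+,\qquad\lambda_{N-j}=r^jy^{(j)}_-,\qquad x_{N-j}=r^jx^{(j)},\qquad0\le j<N,\tag{18}
$$

satisfy (2). Thus (18) is the optimal strategy for $\bar S=x_1+n_1$.

To embed the planar recursion, fix $E>10\|C^{-1}\|_2+11$ and use the basis

$$v_1=E(\mathbf 1-e_2),\qquad v_2=C^{-1}e_2,\qquad v_i=e_i\quad(i\ge3).$$

Write $n=av_1+uv_2+wv_3+\sum_{i\ge4}z_iv_i$, where $z$ is absent if $m=3$. The second component of $n$ is $(C^{-1})_{22}\,u$. All its other components are positive when $a=1$, $|u|\le10$, $|w|\le10$ and $|z|\le1$.

Take $\omega$ and the other quantities from Lemma 4.1. Let $M$ be the real linear map that fixes the coordinate $a$, multiplies $u-a+\mathrm iw$ by $\sigma$, and multiplies $z$ by $1+\omega$. Put $\Theta_0=CM$. The basis does not depend on $\omega$, so $\Theta_0\to C$ as $\omega\to0$. Fix $\omega$ so small that $\Theta_0$ is interior to the given neighborhood and $\Theta_0+\Theta_0^T\succ0$.

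The equation $\Theta_0n-\lambda e_2=Cn'$ is equivalent to $Mn=n'+\lambda v_2$. For $a'=1$, it reads

$$a=1,\qquad\sigma\zeta=\zeta'+\lambda,\qquad z=z'/(1+\omega).$$

By uniqueness of $Y_{\Theta_0}$, the map $\Phi_{\Theta_0,0}$ reproduces the orbits in Lemma 4.1 when $x=0$ and $|z|\le1$. The second component of $y$ is positive after a free step and negative after a blocked step.

We next show that this behavior persists under perturbation. Write a state $(y,x)$ in the coordinates

$$y=av_1-\lambda e_2+wv_3+\sum_{i\ge4}z_iv_i ,$$

which agree with those above after a blocked step. Put $\bar\lambda=\Lambda(w^*+2)+1$. For $\eta>0$, let

$$\mathcal Q=\{(y,x):a=1,\ 0\le\lambda\le\bar\lambda,\ |z|\le1,\ |x|\le\eta\},$$

and let $\mathcal Q_i$ be the compact subset on which $w\in J_i$.

Apply $\Phi_{\Theta_0,0}^L$ to a point of $\mathcal Q_i$ with $x=0$. The result has $a=1$, $0<\lambda<\bar\lambda$, $|z|<1$ and $x=0$, and its $w$-coordinate is $\psi_i(w)$. Let $\Psi$ denote $\Phi_{\Theta,\epsilon}^L$ followed by division by the coordinate $a$. The inequalities just listed are strict, and for $\epsilon=0$ the final $x$ is zero whatever its initial value. By uniform continuity, we can choose first $\eta$, and then a bounded open neighborhood $\mathcal U$ of $\Theta_0$ and a number $r_0$, such that the following hold on $\mathcal Q_i$ for $i=0,1$, $\Theta\in\mathcal U$ and $0\le\epsilon\le1/r_0$:

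- The second components of $y^{(1)},\dots,y^{(L)}$ have the strict signs prescribed for $J_i$ by Lemma 4.1.
- The map $\Psi$ is continuous and takes $\mathcal Q_i$ into $\mathcal Q$.
- The $w$-coordinate of the image differs from $\psi_i(w)$ by less than one.

Call a continuous path in $\mathcal Q$ a *crossing* if its $w$-coordinate takes both values $w^*\pm1$. For either $i$, a crossing has a subpath in $\mathcal Q_i$ that joins the two ends of $J_i$. By Lemma 4.1(c), the image of this subpath under $\Psi$ is again a crossing.

Start with the crossing on which $\lambda=0$, $z=0$ and $x=0$. By induction, for every word $(i_0,\dots,i_{d-1})\in\{0,1\}^d$, it contains a point whose $j$th image under $\Psi$ lies in $\mathcal Q_{i_j}$ for all $j<d$. Take $d=\lfloor(N-1)/L\rfloor$, and form the optimal strategy (18) from this point.

The normalization in $\Psi$ does not affect signs, because $\Phi_{\Theta,\epsilon}$ is positively homogeneous. Hence asset 2 is never sold in a block of $L$ periods labeled $0$, and is sold at least once in a block labeled $1$. Different words therefore give different binding sets, which proves (b). Asset 2 is unsold in period $N$ and after the last backward step of each block. Each block labeled $1$ thus contributes at least two switches, and the word $(1,\dots,1)$ proves (c). □

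Theorem 4.1 is consistent with the Lipschitz estimates of Moazeni et al. (2008). In (18), the trades shrink by a factor of order $r$ from one period to the next, so the late switches involve very small quantities. Their estimates concern the sizes of the trades, whereas Theorem 4.1 concerns which trades are zero.

## 5 Concluding Remarks

For symmetric positive definite $\Theta$ and $C$, the list of assets being sold changes a bounded number of times, uniformly in the number of periods, the risk aversion parameter and the initial holding. The number of optimal binding sets is then polynomial in the number of periods. With at least three assets and a large risk aversion parameter, this number can become exponential under arbitrarily small asymmetric perturbations of a positive multiple of $C$. Keeping the estimate of $\Gamma$ symmetric, as Moazeni et al. (2008) suggest when the true matrix is symmetric, rules out this behavior as long as the estimated $\Theta$ is positive definite.

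Three questions remain open. First, Proposition 3.1 uses compactness, so we have no explicit value for $K(\Theta,C)$. We do not know whether it can be bounded in terms of $m$ alone, although Theorem 3.2 shows that such a bound would have to be at least exponential. Second, our proof of Theorem 3.1 does not cover singular covariance matrices. Third, Theorem 4.1 is proved only for large risk aversion parameters, and we do not know whether a similar result holds for each fixed $\mu>0$.

## References

Agmon, S. and L. Nirenberg (1967). Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Communications on Pure and Applied Mathematics* 20, 207–229.

Almgren, R. and N. Chriss (2000). Optimal execution of portfolio transactions. *The Journal of Risk* 3(2), 5–39.

Çamlıbel, M. K., J.-S. Pang, and J. Shen (2006). Conewise linear systems: non-Zenoness and observability. *SIAM Journal on Control and Optimization* 45(5), 1769–1800.

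Chmielewski, D. and V. Manousiouthakis (1996). On constrained infinite-time linear quadratic optimal control. *Systems and Control Letters* 29(3), 121–129.

Cottle, R. W., J.-S. Pang, and R. E. Stone (1992). *The Linear Complementarity Problem*. Academic Press.

Daafouz, J., J. Lohéac, I.-C. Morărescu, and R. Postoyan (2024). Discrete-time conewise linear systems with finitely many switches. arXiv:2406.12530.

Khovanskii, A. and S. Yakovenko (1996). Generalized Rolle theorem in $\mathbb R^n$ and $\mathbb C$. *Journal of Dynamical and Control Systems* 2(1), 103–123.

Magill, M. J. P. and J. A. Scheinkman (1979). Stability of regular equilibria and the correspondence principle for symmetric variational problems. *International Economic Review* 20(2), 297–315.

Marotto, F. R. (1978). Snap-back repellers imply chaos in $\mathbb R^n$. *Journal of Mathematical Analysis and Applications* 63(1), 199–223.

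Misiurewicz, M. and P. Zgliczyński (2001). Topological entropy for multidimensional perturbations of one-dimensional maps. *International Journal of Bifurcation and Chaos* 11(5), 1443–1446.

Moazeni, S., T. F. Coleman, and Y. Li (2008). Optimal portfolio execution strategies and sensitivity to price impact parameters. Preprint dated February 12, 2008, whose numbering we follow. Published in *SIAM Journal on Optimization* 20(3), 1620–1654, 2010.

Mönnigmann, M. (2019). On the structure of the set of active sets in constrained linear quadratic regulation. *Automatica* 106, 61–69.

Scokaert, P. O. M. and J. B. Rawlings (1998). Constrained linear quadratic regulation. *IEEE Transactions on Automatic Control* 43(8), 1163–1169.

Shen, J. (2010). Robust non-Zenoness of piecewise analytic systems with applications to complementarity systems. In *Proceedings of the 2010 American Control Conference*, pp. 148–153.

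Shen, J., L. Han, and J.-S. Pang (2010). Switching and stability properties of conewise linear systems. *ESAIM: Control, Optimisation and Calculus of Variations* 16(3), 764–793.

Sussmann, H. J. (1982). Bounds on the number of switchings for trajectories of piecewise analytic vector fields. *Journal of Differential Equations* 43(3), 399–418.

Telgarsky, M. (2016). Benefits of depth in neural networks. In *Proceedings of the 29th Conference on Learning Theory*, pp. 1517–1539.
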